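# When Do Occupancy Measures Describe Exploring Agents? A Phase Transition at Horizon log M

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov game with $M$ Boltzmann agents has exponentially many states. It is therefore often replaced by an occupancy game, in which each agent responds to the distribution of the others and ignores its own influence on them. We determine up to which effective horizon $H=1/(1-\gamma)$ this replacement is justified for entropy-regularized agents. At inverse temperature $\beta$, with interactions of range $\omega$, every equilibrium approximately solves the occupancy equations when $\beta\omega H\le(1-\epsilon)\log M$. The constant $1$ is optimal. For noisy dynamics and weak interactions, the equilibrium is unique when $H\le c\log M$. When $H\ge C\log M$, a controllability condition gives a folk theorem in exact stationary policies with public randomization. The agents need neither memory nor communication, because the crowd keeps its accounts in an error-correcting code formed by its own positions. Among anonymous stationary policies, uniqueness persists up to $H=e^{cM}$.

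## 1 Introduction

Pedestrians, vehicles and warehouse robots usually control their own motion and affect one another through congestion. Etesami and Straehle [1] give two models of such agents with Boltzmann exploration. One is a Markov game on the joint state. The other couples single-agent Bellman equations through occupancy measures, and is much cheaper to solve. They prove contraction results for each model, but do not relate the two.

Consider a crowd on a grid whose members dislike collisions. One member changes the congestion by only $1/M$, so it seems safe to ignore how the rest react to it. However, the rest see its position and could all react at once. Over a long horizon, this threat could change everyone's behavior. This paper finds the horizon at which that happens.

**Contributions:**

- We bound the distance from any equilibrium to the occupancy equations, with no mixing, monotonicity or continuity assumption. The bound gives the worst-case threshold $\beta\omega H=\log M$ with its exact constant.
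- For weak interactions, we prove uniqueness among all history-dependent equilibria up to a horizon of order $\log M$.
- Our main result is a converse for each individual game. Beyond order $\log M$, exact memoryless equilibria approach the social optimum from every initial state, however weak the interaction is.
- We show that this converse relies on the agents' identities.

## 2 Related Works

The occupancy game is a form of mean-field game [2]. Convergence of closed-loop equilibria to a mean-field limit is known for a fixed horizon, with rates under monotonicity [3, 4] and in a weak sense without it [5]. For finite-state games, uniqueness with small time steps is proved in [6]. Convergence can fail through trigger strategies [7]. Cardaliaguet and Rainer [8] obtain a folk theorem for an ergodic game with noisy positions, using approximate equilibria that remember the whole past. The ergodic convergence problem is studied further in [9]. Our question is how the discounted horizon may grow with $M$.

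The closest work is that of Sugaya and Wolitzky [10] on repeated games. They rule out cooperation when the information per player is much smaller than the discount rate. Their folk theorem is a converse up to a logarithmic factor, so the scale $\log M$ already appears there as a sufficient horizon, for strategies with unlimited memory. They also show that collective incentives need far more patience. In our model all positions are observed, so the information per player does not vanish and their impossibility condition does not apply. We show that the logarithm is necessary here. We also reach it with controlled states and no memory.

Several tools are borrowed. That few players can be pivotal underlies the anti-folk theorems in [11, 12]. Differential privacy is used for such theorems in [13], and our privacy estimate is the blanket argument of [14]. The construction uses self-generation [15], transfers tangent to a smooth convex set [16], and team incentives as in [17]. Encoding the past in the latest play appears in [18] for perfectly observed actions. Stationary equilibria with a public signal go back to [19].

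## 3 Preliminaries

**Markov Game:** Each agent $i\in[M]$ has a state $x_i$ in a finite set $\mathcal X$ and takes actions in a finite set $\mathcal A$. States move independently with kernel $P(y|x,a)$. The reward is

$$R_i(\vec x,a)=r(x_i,a)+\Psi(x_i,m),\qquad m=\frac1M\sum_j\delta_{x_j}.\tag{1}$$

The collision cost of [1] with equal weights is, up to a constant, $\Psi(x,m)=-\mu\, m(x)$.

At each time the agents also see a signal $\zeta$, uniform on $[0,1]$ and independent of everything before it. A history $h$ lists all states and signals up to the present, and all past actions. Primes denote the next time step. Write $\operatorname{softmax}F=\beta^{-1}\log\sum_a e^{\beta F(a)}$. An *equilibrium* is a bounded measurable solution of

$$Q_i(h,a)=R_i(\vec x,a)+\gamma\,\mathbb E_{\pi_{-i}}[V_i(h')\mid h,a_i=a],\quad V_i=\operatorname{softmax}Q_i,\quad \pi_i=e^{\beta(Q_i-V_i)}.\tag{2}$$

It is *stationary* if it depends only on the current $(\vec x,\zeta)$. It is *anonymous* if $(V_i,\pi_i)$ is the same function of $(x_i,m,\zeta)$ for all $i$.

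**Remark 1.** These are the softmax values that [1] uses for maximum causal entropy. The rest of [1] uses the averaged value $V_i=\mathbb E_{\pi_i}Q_i$. Section 7 shows that with averaged values the occupancy description can fail at a fixed horizon, even if $\Psi=0$.

**Occupancy Game:** Fix an equilibrium. An agent at $x$ who takes the evolution of the crowd as given solves

$$\widetilde Q(h,x,a)=r(x,a)+\Psi(x,m)+\gamma\sum_yP(y|x,a)\,\mathbb E[\widetilde V(h',y)\mid h],\tag{3}$$

with $\widetilde V=\operatorname{softmax}\widetilde Q$ and $\widetilde\pi=e^{\beta(\widetilde Q-\widetilde V)}$. This is the backward equation of [1], with a possibly random occupancy flow. The forward equation is $m'=\sum_{x,a}m(x)\widetilde\pi(a|h,x)P(\cdot|x,a)$.

**Local Policies:** For $g\in\mathbb R^{\mathcal X}$, put $Pg(x,a)=\sum_yP(y|x,a)g(y)$, $Tg=\operatorname{softmax}(r+Pg)$ and $\sigma^g=e^{\beta(r+Pg-Tg)}$. For a policy $\sigma(a|x)$, let $P_\sigma$ be its state kernel and let

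$$T_\sigma g=\sum_a\sigma\,(r+Pg-\beta^{-1}\log\sigma)=Tg-\beta^{-1}\mathrm{KL}(\sigma\|\sigma^g).$$

Let $\operatorname{osc}$ denote maximum minus minimum. Let $\rho$ be the largest total variation distance between two of the laws $P(\cdot|x,a)$. We use two standard facts throughout.

- The Boltzmann distributions of two vectors $F,F'$ differ by at most $\frac\beta2\operatorname{osc}(F-F')$ in $\ell_1$.
- $T$ and $T_\sigma$ are monotone and commute with adding constants. Like $P$, they contract oscillations of differences by the factor $\rho$.

## 4 Short Horizons

All theorems are proved in the Supplementary Materials.

### 4.1 Arbitrary Interactions

**Theorem 1.** *Suppose $\Psi$ takes values in an interval of length $\omega$. In every equilibrium and at every history,*

$$\frac1M\sum_i\|\pi_i(\cdot|h)-\widetilde\pi(\cdot|h,x_i)\|_1\le3\beta\omega H^2\sqrt{\frac{|\mathcal X|\,e^{\beta\omega H}}{M}}.\tag{4}$$

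*The forward equation holds with expected $\ell_1$ error at most this bound plus $\sqrt{|\mathcal X|/M}$.*

For a fixed game, the bound tends to zero when $\beta\omega H\le(1-\epsilon)\log M$. Proposition 1 in Section 7 shows that $1-\epsilon$ cannot be replaced by $1+\epsilon$.

### 4.2 Weak Interactions

**Assumption A.** All entries of $P$ are positive, so $\rho<1$. For some $L$ with $0<\beta L\le(1-\rho)^2/32$, we have $|\Psi|\le L$ and $|\Psi(x,m)-\Psi(x,\hat m)|\le L\|m-\hat m\|_1$.

Let $m^g$ be the invariant law of $P_{\sigma^g}$. The long-run payoff of a crowd that follows $\sigma^g$ is

$$u(g)=\sum_xm^g(x)\big[\Psi(x,m^g)+(T_{\sigma^g}0)(x)\big].$$

The long-run occupancy equilibrium solves

$$g^*+u^*=\Psi(\cdot,m^*)+Tg^*,\qquad m^*=m^{g^*}.\tag{5}$$

Solving these two equations in turn is a contraction in $m$, with factor $\beta L/(1-\rho)^2$. Hence the solution is unique up to a constant in $g^*$, and $u^*=u(g^*)$.

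**Theorem 2.** *Under Assumption A, for all $M$ and $H$ there is an anonymous equilibrium $(V^*,\pi^*)$ that ignores the signal. It satisfies $(1-\gamma)V_i^*\to u^*$ uniformly as $M,H\to\infty$. For large $M$, it is the only equilibrium whenever*

$$H\le\frac{1-\rho}{24\,\beta L}\,\log M.$$

Here more agents permit a longer horizon. The uniqueness condition of [1], which concerns general games with averaged values, instead tightens as $M$ grows.

## 5 Long Horizons

Let $(g^0,u^{\rm lone})$ solve $g^0+u^{\rm lone}=Tg^0$. Then $\sigma^0=\sigma^{g^0}$ is the long-run policy of an isolated agent. We assume that an agent can always behave in a way that stands out from $\sigma^0$.

**Assumption B.** Some $f:\mathcal X\to[0,1]$ satisfies $\min_x\max_aPf(x,a)>\max_xP_{\sigma^0}f(x)$.

**Theorem 3.** *Let Assumptions A and B hold with $L\le L_0$, where $L_0>0$ depends only on $(P,r,\beta)$. Let $u(g)>u^*$ and $\epsilon>0$. There is a constant $C$ such that, for all $M\ge C$ and $H\ge C\log M$, the game has a stationary equilibrium with the following properties. From every initial state,*

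$$|(1-\gamma)V_i-u(g)|\le\epsilon\ \text{ for all }i,\qquad(1-\gamma)\,\mathbb E\sum_{t\ge0}\frac{\gamma^t}{M}\sum_i\big\|\pi_i(\cdot|h_t)-\sigma^g(\cdot|x_i(t))\big\|_1\le\epsilon.$$

If $\Psi$ is continuously differentiable, every socially optimal stationary local policy has the form $\sigma^g$. Indeed, welfare is a concave function of the state-action frequencies plus a smooth function of $m$. A maximizer remains optimal when the second term is linearized, and this only adds a state reward to $r$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *Under the assumptions of Theorem 3, suppose $\Psi$ is continuously differentiable and the occupancy equilibrium is not socially optimal. There are $c,C>0$ such that, for large $M$, the equilibrium is unique for all $H\le c\log M$, and stationary equilibria are not unique for any $H\ge C\log M$. If $H/\log M\to\infty$, stationary equilibria attain the social optimum in the limit.*

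The construction divides the crowd into teams of constant size $K$, each with a score. The scores take $O(M\log K/K)$ bits, so a small fraction of the agents can rewrite them into the joint state at every step. Those agents are paid for this through the scores they record. Scores have range $O(\log M)$, which is why a logarithmic horizon suffices.

## 6 Special Setting: Anonymous Policies

The equilibria of Theorem 3 depend on who is where. If policies may depend only on how many agents are in each state, uniqueness lasts much longer.

**Theorem 4.** *Under Assumption A, there is $c>0$ such that for large $M$ and all $H\le e^{cM}$, the equilibrium $(V^*,\pi^*)$ is the only anonymous one.*

## 7 Examples

**Grid Game:** Agents on a connected grid with at least two cells choose to stay or to move to a neighbor. With a fixed probability in $(0,1)$, an agent lands on a uniformly random cell instead. Let $\Psi(x,m)=-\mu\,m(x)$ with small $\mu>0$. Assumption B holds with $f$ the indicator of the black cells in a checkerboard coloring.

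Here $\sigma^g$ determines $g$ up to a constant. If $\sigma^{g^*}$ were socially optimal, linearization would give $g^*+\text{const}=-2\mu m^*+Tg^*$. Together with (5), this forces $m^*$ to be uniform. So Corollary 1 applies whenever $m^*$ is not uniform.

**Unanimity Game:** This example gives the sharp constant.

**Proposition 1.** *For all $\beta,\omega,\epsilon>0$ there is a game with $0\le\Psi\le\omega$ with the following property. If $M$ is large and $\beta\omega H=(1+\epsilon)\log M$, then some stationary equilibrium that ignores the signal has a state where the left side of (4) is bounded away from zero.*

*Proof.* Take $\mathcal X=\mathcal A=\{0,1\}$ and $x'=a$. Choose $p_0<1$ with $(1+\epsilon)(1+\frac{\log p_0}{\beta\omega})>1+\frac\epsilon2$. Let $r(a)=\beta^{-1}\log\sigma^0(a)$ with $\sigma^0(1)=p_0$, and let $\Psi=\omega(m(1)-p_0)^+/(1-p_0)$. Then $\widetilde\pi=\sigma^0$.

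When the others play $1$ with probability $p$, put

$$F_p(a)=\gamma\,\mathbb E\big[\Psi(m')+\Gamma\,1\{\vec x'=\vec1\}\mid a_i=a\big].$$

Let $v(p)=\operatorname{softmax}(r+F_p)$, and let $b(p)$ be the corresponding probability of action $1$. Consider the map $(\Gamma,p_C,p_D)\mapsto(v(p_C)-v(p_D),b(p_C),b(p_D))$ on the box

$$1+\tfrac\epsilon2\le\frac{\beta\Gamma}{\log M}\le1+2\epsilon,\qquad0\le1-p_C\le M^{-1-\epsilon/4},\qquad0\le p_D-p_0\le M^{-1/2}.$$

On this box, $F_{p_C}(a)=\omega+a\gamma\Gamma+o(1)$, $F_{p_D}=o(1)$, and $0\le F_{p_D}(1)-F_{p_D}(0)=O(1/M)$. Hence the last two constraints are preserved. The new $\Gamma$ is

$$\gamma\Gamma+(1-\gamma)H\big(\omega+\beta^{-1}\log p_0+o(1)\big),$$

so the first is preserved too. Take a Brouwer fixed point. Playing $p_C$ at $\vec1$ and $p_D$ elsewhere solves (2) with $V_i=\Psi+\Gamma1\{\vec x=\vec1\}+Hv(p_D)$. At $\vec1$, the distance to $\widetilde\pi$ tends to $2(1-p_0)$. ∎

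**Averaged Values:** Keep these dynamics, set $r(a)=a$ and $\Psi=0$, and use $V_i=\mathbb E_{\pi_i}Q_i$. An isolated agent plays $1$ with probability $p_0=e^\beta/(1+e^\beta)$. For large $K$, the equation $\log\frac p{1-p}=\beta(1+Kp^{K-1})$ has roots $p_D=p_0+o(1)$ and $p_C\ge1-e^{-\beta K/2}$. Thus $\Gamma:=p_C-p_D+K(p_C^K-p_D^K)$ exceeds $K$. Fix such a $K$ and let $\gamma=K/\Gamma$.

Split the agents into groups of size $K$. Let a group play $p_C$ when all its members are at $1$, and $p_D$ otherwise. This is an equilibrium, with value gap $\Gamma$ between the two cases. It differs from the occupancy prediction $p_0$ at one fixed $\gamma$, for every $M$ divisible by $K$.

## 8 Discussion

Even when the occupancy game is a contraction, it may describe all stationary equilibria only up to a horizon of order $\log M$. Anonymity extends this range to exponential horizons. Three points remain open. The constants $c$ and $C$ in Corollary 1 do not match. Theorem 3 uses the public signal, although that signal carries no information about the past. Finally, we have not shown that the range in Theorem 4 is optimal.

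## Supplementary Materials

We begin with three lemmas.

**Lemma 1.** *Let $\sigma(a|h,x)$ be a positive policy. Let $e_i(h,a)$ and $e(h,x,a)$ take values in one interval of length $\omega$, with $|e_i(h,a)-e(h,x_i,a)|\le\tau$. Suppose that bounded functions $\Delta_i,G$ and policies $\pi_i,\widetilde\pi$ satisfy*

$$\begin{aligned}q_i&=e_i+\gamma\,\mathbb E[\Delta_i(h')\mid h,a_i=a],&\pi_i&=\sigma(\cdot|h,x_i)\,e^{\beta(q_i-\Delta_i(h))},\\ \widetilde q&=e+\gamma\textstyle\sum_yP(y|x,a)\,\mathbb E[G(h',y)\mid h],&\widetilde\pi&=\sigma(\cdot|h,x)\,e^{\beta(\widetilde q-G(h,x))},\end{aligned}$$

*with expectations taken under $\pi$. Put $B=\omega H$ and $\delta=\tau+\frac B2\sqrt{|\mathcal X|/M}$. Then, at every history,*

$$\frac1M\sum_i\|\pi_i-\widetilde\pi(\cdot|h,x_i)\|_1\le6\kappa,\qquad\kappa:=\beta H\delta\,e^{\beta B/2}.$$

*Proof.* We may assume $\kappa\le1$. Each normalizer $\Delta_i$ lies between the extremes of $q_i$, and likewise for $G$. Hence $q_i,\Delta_i,\widetilde q,G$ all lie in one interval of length $B$.

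Put $Z_i=G(h,x_i)-\Delta_i$ and $z_i(a)=\widetilde q(h,x_i,a)-q_i(a)$. Then $|z_i|\le B$ and $e^{\beta Z_i}=\mathbb E_{a\sim\pi_i}e^{\beta z_i(a)}$. Define $\iota_i$ by

$$z_i(a)=\iota_i(a)+\gamma\,\mathbb E[Z_i(h')\mid h,a_i=a].$$

Let $\langle\cdot\rangle$ denote the average over uniform $i$ and $a\sim\pi_i$.

Given $h$, the pairs $(a_j,x_j')$ are independent. For each $y$, the variables

$$I_j^y=\mathbb E[G(h',y)\mid h,a_j,x_j']-\mathbb E[G(h',y)\mid h]$$

are therefore projections of $G(h',y)$ onto mutually orthogonal subspaces. So $\sum_j\mathbb E(I_j^y)^2\le B^2/4$. Since $\iota_i=e-e_i-\gamma\,\mathbb E[I_i^{x_i'}\mid a_i]$, we get $\langle\iota^2\rangle^{1/2}\le\delta$.

Averaging over $a\sim\pi_i$ gives the same law of $h'$ for every $i$. Jensen's inequality gives $Z_i^-\le\mathbb E_{\pi_i}z_i^-$. Thus $\sup_h\langle z^-\rangle\le\delta+\gamma\sup_h\langle z^-\rangle$, and $\beta\langle z^-\rangle\le\kappa$.

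For the positive part, let $\psi(t)=e^{\beta t^+}-1$ and $A=\sup_h\langle\psi(z)\rangle$. We have $\psi(Z_i)\le\mathbb E_{\pi_i}\psi(z_i)$. By convexity and $\psi(0)=0$,

$$\psi(z_i)\le\gamma\,\mathbb E[\psi(Z_i(h'))\mid h,a_i]+\beta e^{\beta z_i^+}|\iota_i|.$$

Since $\langle e^{2\beta z^+}\rangle\le e^{\beta B}(1+A)$, Cauchy–Schwarz gives $A\le\kappa\sqrt{1+A}$. Hence $A\le2\kappa$. Finally,

$$\|\pi_i-\widetilde\pi\|_1=2\,\mathbb E_{\pi_i}\big(1-e^{\beta(z_i-Z_i)}\big)^+\le2\psi(Z_i)+2\beta\,\mathbb E_{\pi_i}z_i^-.$$

Averaging over $i$ gives $6\kappa$. ∎

Let $U=(U_i)$ be functions on $\mathcal X^M$. A *stage equilibrium* at $\vec x$ with continuation $U$ is a solution of (2) at $\vec x$ with $V_i(h')$ replaced by $U_i(\vec x')$. Let $[U]$ be $M$ times the largest change in any $U_i$ caused by changing one coordinate $j\ne i$. Under Assumption A, put $\ell=8L/(1-\rho)$, so that $\beta\ell\le(1-\rho)/4$.

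**Lemma 2.** *Let Assumption A hold and $[U]\le\ell$. The stage equilibrium is unique and continuous in $U$. Its value $\mathcal TU$ satisfies $[\mathcal TU]\le\frac{1+\rho}2\ell$. With $g_i(y)=\mathbb E[U_i(y,\vec x'_{-i})\mid\vec x]$,*

$$\mathcal TU_i(y,\vec x_{-i})=\Psi(y,m)+T(\gamma g_i)(y)+O(1/M).\tag{6}$$

*If terms of size at most $\varepsilon$ are added to the $R_i$, the stage equilibrium remains unique, depends continuously on these terms, and its value changes by $O(\varepsilon)$.*

*Proof.* Suppose the laws of the $x_j'$ change by $\bar t$ on average in total variation. Then $g_i$ changes by at most $\ell\bar t$. Agent $i$'s response changes the law of $x_i'$ by at most $\beta\ell\bar t/2$. So the response map is a contraction, which gives uniqueness, continuity and the last claim.

Compare the stage equilibria at two states that differ only in coordinate $j$. The law of $x_j'$ changes by at most $\rho$. Hence $M\bar t\le\rho/(1-\beta\ell/2)\le\rho+\frac{1-\rho}4$. This gives (6), and also $[\mathcal TU]\le2L+\ell(\rho+\frac{1-\rho}4)=\frac{1+\rho}2\ell$. ∎

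**Lemma 3.** *Let Assumption A hold and $M,H\to\infty$. If $[U]\le\ell$ and $\max_i\operatorname{osc}(U_i-\mathcal TU_i)=o(1)$, then $\mathcal TU_i-\gamma U_i=u^*+o(1)$ uniformly.*

*Proof.* By (6) and the contraction property of $T$, the oscillation of $U_i$ in $x_i$ is bounded. Hence $\operatorname{osc}U_i=O(1)$. Put

$$a(\vec x)=\max_i\operatorname{osc}\big(U_i(\cdot,\vec x_{-i})-g^*\big),\qquad n(\vec x)=\|m-m^*\|_1.$$

Along the chain generated by the stage equilibria, $\operatorname{osc}(\gamma g_i-g^*)\le\mathbb Ea(\vec x')+o(1)$. So (5) and (6) give

$$a\le2Ln+\rho\,\mathbb Ea(\vec x')+o(1),\qquad\mathbb En(\vec x')\le\rho n+\tfrac\beta2\mathbb Ea(\vec x')+o(1).$$

Since $\beta L<(1-\rho)^2$, both $a$ and $n$ have mean $o(1)$ under an invariant law of the chain. The same equations give

$$\mathcal TU_i(\vec x)-g^*(x_i)=u^*+\mathbb E[\gamma U_i(\vec x')-g^*(x_i')]+O\big(n+\mathbb Ea(\vec x')\big)+o(1).$$

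Thus $\mathcal TU_i-\gamma U_i$ has invariant mean $u^*+o(1)$. Its oscillation is $o(1)$. ∎

### Proof of Theorem 1

Let $v^0=T(\gamma v^0)$. Apply Lemma 1 with $\sigma=\sigma^{\gamma v^0}$, $\Delta_i=V_i-v^0(x_i)$, $G=\widetilde V-v^0$, $e=\Psi(x,m)$, $e_i=\Psi(x_i,m)$ and $\tau=0$. This gives (4). Independence gives $\mathbb E\|m'-\mathbb Em'\|_1\le\sqrt{|\mathcal X|/M}$, which proves the second claim. ∎

### Proof of Theorem 2

For a suitable constant $C$, the map $\mathcal T$ preserves the compact convex set of anonymous $U$ with $[U]\le\ell$ and $\|U\|_\infty\le CH$. Brouwer's theorem gives $V^*$, and Lemma 3 gives its limit.

Let $(V,\pi)$ be any equilibrium. Put $d(h)=\frac1M\sum_j\|\pi_j-\pi_j^*\|_1$, $\bar d=\sup_hd(h)\le2$ and $\Delta_i=V_i-V_i^*$. Then

$$q_i:=Q_i-Q_i^*=e_i+\gamma\,\mathbb E[\Delta_i(h')\mid h,a_i],\qquad|e_i|\le\tfrac12\ell\,d(h),\tag{7}$$

where $e_i=\gamma(\mathbb E_{\pi_{-i}}-\mathbb E_{\pi^*_{-i}})[V_i^*(\vec x')\mid a_i]$.

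We apply Lemma 1 with $\omega=\ell\bar d$. For an occupied state $x$, let $\sigma$ and $e$ be $\pi_j^*$ and $e_j$ for the first agent $j$ at $x$. For an unoccupied state, let $\sigma$ be uniform and $e=0$.

Each $\pi_i$ is within $\beta B/2$ of $\pi_i^*$. If $x_i=x_j$, anonymity of $V^*$ shows that $e_i$ and $e_j$ differ only through the policy of one opponent. Therefore

$$|e_i-e_j|\le\frac{\ell}{2M}\|\pi_i-\pi_j\|_1\le\frac B{2M},$$

and we may take $\delta\le B\sqrt{|\mathcal X|/M}$.

Let $(G,\widetilde q,\widetilde\pi)$ be the bounded solution of the second line in Lemma 1. Then $\sup_h\operatorname{osc}_{x,a}\widetilde q\le\omega+\rho\sup_h\operatorname{osc}_{x,a}\widetilde q$. Consequently $\|\widetilde\pi-\sigma\|_1\le\beta\omega/(2(1-\rho))\le\bar d/8$. Lemma 1 now yields

$$\bar d\le\bar d\left(\tfrac18+6\beta\ell H^2e^{\beta\ell H}\sqrt{|\mathcal X|/M}\right).$$

The hypothesis says $\beta\ell H\le\frac13\log M$. So the bracket is less than $1$ for large $M$. Hence $\bar d=0$, and (7) gives $V=V^*$. ∎

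### Proof of Theorem 3

We construct a function $U$ and, at each $\vec x$, a finite lottery over stage equilibria with continuation $U$ whose mean value is exactly $U(\vec x)$. Drawing from this lottery with $\zeta$ gives a stationary solution of (2).

**Step 1: Working and signalling.** By Assumption B, there are $\alpha$, $\epsilon_0>0$ and $\Lambda$ such that, at every state,

$$P_{\sigma^0}f\le\alpha-3\epsilon_0,\qquad P_{\sigma^{\Lambda f}}f\ge\alpha+3\epsilon_0.$$

Call $\sigma^g$ *working* and $\sigma^{\Lambda f}$ *signalling*. Denote their operators by $T_{\rm wk},P_{\rm wk}$ and $T_{\rm sg},P_{\rm sg}$. Put

$$b=\tfrac1{4\beta}\min_x\mathrm{KL}(\sigma^{\Lambda f}\|\sigma^0)(x)>0.$$

The number $b$ depends only on $(P,r,\beta)$. We have

$$u^{\rm lone}-L\le u^*<u(g)\le u^{\rm lone}+L-\beta^{-1}\sum_xm^g(x)\,\mathrm{KL}(\sigma^g\|\sigma^0)(x).$$

So $\mathrm{KL}(\sigma^g\|\sigma^0)\le2\beta L/\min P$ at every state. Take $L_0$ small enough that $P_{\rm wk}f\le\alpha-2\epsilon_0$, $\beta\ell\le\epsilon_0$ and $2L/(1-\rho)\le b/8$.

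For a small signalling rate $\eta>0$ and $\theta\in[0,1]$, define

$$\bar P=(1-\eta)P_{\rm wk}+\eta P_{\rm sg},\qquad T_\theta=\theta\big[(1-\eta)T_{\rm wk}+\eta T_{\rm sg}\big]+(1-\theta)T.$$

Let $\bar m$ be the invariant law of $\bar P$. Let $\bar\varphi_\theta+u_\theta=\Psi(\cdot,\bar m)+T_\theta\bar\varphi_\theta$, with $\bar\varphi_\theta$ vanishing at a fixed state. By contraction, the solution is Lipschitz in $\theta$.

Put $\mathcal S_m=\Psi(\cdot,m)+T_\theta-u_\theta$. The functions $\mathcal S_m\mathcal S_{m\bar P}\cdots\mathcal S_{m\bar P^{n-1}}\bar\varphi_\theta$ have successive differences at most $2L\rho^n$. Their limit $\varphi_\theta(\cdot,m)$ satisfies

$$\varphi_\theta(\cdot,m)+u_\theta=\Psi(\cdot,m)+T_\theta\,\varphi_\theta(\cdot,m\bar P).\tag{8}$$

It is $\frac L{1-\rho}$-Lipschitz in $m$. It is $\frac12$-Hölder in $\theta$, because the $n$th approximation is $O(n+1)$-Lipschitz in $\theta$.

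Contraction also gives $\operatorname{osc}(\varphi_\theta(\cdot,m)-g^0)=O(L+\eta)$, and we have $T_{\rm wk}g^0-T_{\rm sg}g^0\ge4b-O(L)$. These two implied constants depend only on $(P,r,\beta)$. So for small $L_0$ and $\eta$, every $\varphi=\varphi_\theta(\cdot,m)$ satisfies

$$T\varphi\ge T_{\rm wk}\varphi\ge T_{\rm sg}\varphi+2b,\qquad T_\theta\varphi-T_{\rm sg}\varphi\ge b.\tag{9}$$

By monotonicity, $u_\theta\ge u_1$ and $u_0\ge u_1+2b\eta$. Also $u_1\to u(g)$ as $\eta\to0$. Fix a small $\eta\le\min(\epsilon_0/8,\epsilon/10)$ with $u_1>u^*$ and $|u_1-u(g)|\le\epsilon/2$.

**Step 2: Parameters and scores.** Take a large integer $K$, and set

$$\nu=K^{-2},\qquad D=K^{11},\qquad H_0=D^2\log M,\qquad H\ge2H_0.$$

From now on, constants in $O(\cdot)$ do not depend on $K$, $M$ or $H$. Terms $o(1)$ vanish as $M\to\infty$ with $K$ fixed, uniformly in everything else. Since $M$ is chosen after $K$, they can be absorbed into any power of $1/K$.

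Subtract a constant from $r$ so that $u_1=b\nu/2$. Then $u^*$ is negative and bounded away from $0$.

Split the agents into $N$ teams with sizes between $K$ and $2K$. For a score vector $s\in\mathbb R^N$, let $\bar s$ be its mean and $y_k=s_k-\bar s$. Define

$$\Phi(s)=\frac1N\sum_k\cosh y_k+(\bar s^+)^2,$$

$$\mathcal B=\{\Phi\le2,\ \bar s\ge-2\},\qquad\mathcal B'=\{\Phi\le2-K^{-14},\ \bar s\ge-2-K^2/(2D)\}.$$

Let $\theta_k(s)$ be $1+\log(4K^4)-y_k$, clipped to $[0,1]$. On $\mathcal B$, at most $2K^{-4}M$ agents belong to teams with $\theta_k<1$. The value *promised* to agent $i$ of team $k$ is

$$W_i(s,\vec x)=Ds_k+\varphi_{\theta_k(s)}(x_i,m).$$

On $\mathcal B\cup\mathcal B'$ it is $O(D\log M)$.

For $s\in\mathcal B$ with $\Phi(s)\ge3/2$, we claim that $n:=\|\nabla\Phi(s)\|_1\ge1/5$. The entries of the gradient sum to $2\bar s^+$, which settles the case $\bar s\ge1/2$. Otherwise the average of $\cosh y_k$ is at least $5/4$. Write $N\partial_k\Phi=\sinh y_k-\sinh a$, where $a$ does not depend on $k$. Both $|y-a|$ and $|\cosh y-\cosh a|$ are at most $|\sinh y-\sinh a|$. Averaging gives $|a|\le n$ and $5/4\le\cosh n+n$. The claim follows.

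For these $s$, put $\lambda=\nabla\Phi/n$. Since $|\sinh a|\le4$, we have $\lambda_k>0$ whenever $\theta_k<1$. Whenever $\theta_k>0$, we have $|\lambda_k|\le1/2$. Indeed, the negative entries have total mass at most $1/2$, and a positive entry with $\theta_k>0$ is $O(K^4/N)$. For $\Phi(s)<3/2$, put $\lambda=0$, with the convention $\operatorname{sgn}0=0$.

**Step 3: The code.** Add constants to $g$ and $\Lambda f$ so that both lie below every $\varphi_\theta(\cdot,m)$. This does not change their policies. Let $C_0$ bound the resulting gaps. A *message* $(s,o,F,E)$ consists of:

- scores $s\in\mathcal B\cap D^{-2}\mathbb Z^N$;
- offsets $o\in D^{-1}\mathbb Z^N$ with $-2C_0K\le o_k\le0$, and with $o_k\ge u_1-u_0$ if $\theta_k(s)=0$;
- a set $F$ of teams, all with $\theta_k(s)<1$;
- a set $E$ of at most $2\nu M$ agents.

On $\mathcal B$ we have $\|s\|_1\le4N$, so there are $O(D^2)^N$ score vectors. In total there are $\exp O(M\log K/K)$ messages.

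Assign to each message $M^2$ *codewords* $S\subset[M]$ with two properties.

- **(C1)** Each codeword has size between $\eta M/2$ and $2\eta M$. Any two codewords, of the same or different messages, share at most $2\eta^2M$ agents.
- **(C2)** Among the codewords of one message, each agent lies in a fraction $\eta+o(1)$, and each pair of agents lies in a fraction $\eta^2+o(1)$.

To obtain them, include each agent in each codeword independently with probability $\eta$. By Hoeffding's inequality, each requirement in (C1) fails with probability at most $2e^{-\eta^4M}$. Each requirement in (C2), with tolerance $M^{-1/4}$, fails with probability at most $2e^{-2M^{3/2}}$. A union bound succeeds for large $K$ and $M$.

A codeword $S$ determines its message, and it gives each agent an *order*:

- Agents in $E$ signal.
- The remaining members of teams in $F$ are *free*.
- All other agents signal if they are in $S$, and work otherwise.

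A profile *obeys* $S$ at $\vec x$ if each non-free agent is within $K^{-4}$ of its order in $\ell_1$.

A state $\vec x'$ *displays* $S$ if the average of $f(x_i')$ over $i\in S$ is at least $\alpha$. It *decodes* to $S$ if $S$ is the only codeword it displays. Under a profile obeying $S$, the expected average over $S$ is at least $\alpha+\epsilon_0$. Over any other codeword it is at most $\alpha-2\epsilon_0+4\eta+O(\nu)\le\alpha-\epsilon_0$. Hoeffding's inequality and a union bound give, for large $K$:

- **(D1)** Under a profile obeying $S$, the next state decodes to $S$ with probability $1-e^{-\Omega(M)}$.
- **(D2)** If all agents play within $\epsilon_0$ of $\sigma^0$, the next state displays no codeword with probability $1-e^{-\Omega(M)}$.

Both hold from every $\vec x$, and also conditionally on any one agent's action.

**Step 4: Updating the scores.** Fix a codeword $S$ with message $(s,o,F,E)$, and any $\vec x'$. Agent $j$ of team $k$ earns the credit

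$$c_j=g_{(j)}(x_j')-\varphi_{\theta_k}(x_j',m')\le0,$$

where $g_{(j)}$ is $g$ or $\Lambda f$ according to its order. Free agents earn $c_j=0$. Put

$$\chi_k=\sum_{j\in\text{team }k}c_j-o_k,\qquad\xi_k=\chi_k-\operatorname{sgn}(\lambda_k)\sum_{l\ne k:\ \theta_l>0}\frac{\lambda_l\chi_l}{1-|\lambda_l|},$$

$$d_k=u_1-u_{\theta_k}-\tfrac{b\nu}4\operatorname{sgn}\lambda_k,\qquad s'(S,\vec x')=s+(d+\xi)/D.$$

We have $\|\xi\|_\infty\le3\|\chi\|_\infty=O(K)$. We claim that $s'\in\mathcal B'$ always.

The bound on the mean of $s'$ is clear. If $\Phi(s)<3/2$, then $\Phi(s')\le3/2+O(K/D)$. Otherwise $\lambda\cdot\xi=\sum_{k:\theta_k=0}\lambda_k\chi_k$, and these teams have $\chi_k\le u_0-u_1$. Since $\lambda_k>0$ whenever $\theta_k<1$, we get $\lambda\cdot(d+\xi)\le-b\nu/4$. Near $\mathcal B$, the second derivative of $\Phi$ in a direction $z$ is $O(\|z\|_\infty^2)$. Hence

$$\Phi(s')\le2-\frac{b\nu}{20D}+O(K^2/D^2)\le2-K^{-14}.$$

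On states $\vec x'$ that decode to some $S$, define $U(\vec x')=W(s'(S,\vec x'),\vec x')$.

**Step 5: The punishment.** On the remaining states we set $U=U^\bot$, for a function $U^\bot$ on $\mathcal X^M$ that we now construct. Define $p$ by $\gamma(1-p)=1-1/H_0$, so that $\frac1{2H_0}\le p\le\frac1{H_0}$. For a large constant $C_1$, consider the compact convex set of pairs $(U^\bot,\varepsilon)$ with

$$[U^\bot]\le\ell,\quad\operatorname{osc}\big(U_i^\bot(\cdot,\vec x_{-i})-g^0\big)\le\ell,\quad\|U^\bot\|_\infty\le C_1H_0,\quad|\varepsilon_i(\vec x,a)|\le M^{-2}.$$

Let $(V^\bot,\pi^\bot)$ be the stage equilibria with continuation $U^\bot$ and rewards $R_i+\varepsilon_i$. Map the pair to

$$\Big(pW(0,\cdot)+(1-p)V^\bot,\quad\gamma\,\mathbb E_{\pi^\bot}\big[(U_i-U_i^\bot)(\vec x')\mid\vec x,a_i=a\big]\Big).$$

By Lemma 2, this map is continuous and preserves the first constraint. By (6), the new oscillation in the second constraint is at most $2L+\rho\ell+o(1)<\ell$. The third is preserved by the choice of $p$. Since $\pi^\bot$ is within $\epsilon_0$ of $\sigma^0$, (D2) gives the fourth.

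Fix a Brouwer fixed point. Then $\pi^\bot$ is, at every state, an exact stage equilibrium with rewards $R_i$ and continuation $U$. Moreover,

$$U^\bot=pW(0,\cdot)+(1-p)V^\bot.\tag{10}$$

The oscillation of $U_i^\bot-\mathcal TU_i^\bot$ is $O(p)+o(1)=o(1)$. So Lemma 3 gives $V^\bot=\gamma U^\bot+u^*+o(1)$. With (10), this yields

$$V_i^\bot=-\Gamma(1+o(1)),\qquad\Gamma:=H_0|u^*|.$$

**Step 6: Obedience is a stage equilibrium.** Fix $\vec x$, a codeword $S$, and a profile obeying $S$. By (D1), we may replace $U(\vec x')$ by $W(s'(S,\vec x'),\vec x')$ at a cost $o(1)$. Dropping the factor $\gamma$ costs $O(1/D)$. Replacing $\theta_k(s')$ by $\theta_k(s)$ costs $O(\sqrt{K/D})=O(K^{-5})$. So for agent $i$ of team $k$,

$$Q_i(a)=R_i+Ds_k+d_k+\mathbb E\big[\xi_k+\varphi_{\theta_k}(x_i',m')\mid a_i=a\big]+O(K^{-5}).$$

Apart from an effect $O(K/M)$ through $m'$, the term $\xi_k$ depends on $x_i'$ only through $c_i$. For a non-free agent, $Q_i$ therefore equals $r+Pg_{(i)}$ plus a constant plus $O(K^{-5})$. So the Boltzmann response again obeys $S$.

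Brouwer's theorem gives a stage equilibrium that obeys $S$. Fix one for each $(\vec x,S)$. Write $\hat\varphi_k=\varphi_{\theta_k}(\cdot,m\bar P)$. The value of this equilibrium is

$$V_i^S(\vec x)=Ds_k+d_k+\mathbb E\xi_k+\Psi(x_i,m)+T_{(i)}\hat\varphi_k(x_i)+\mathrm{err},\tag{11}$$

where $T_{(i)}$ is $T_{\rm wk}$, $T_{\rm sg}$ or $T$ according to the order, and

$$|\mathrm{err}|\le\tfrac L{1-\rho}\,\mathbb E\|m'-m\bar P\|_1+O(K^{-4}).$$

**Step 7: Keeping promises exactly.** We show that for every $\vec x$ and every $t\in\mathcal B'$, the vector $W(t,\vec x)$ is a convex combination of the $V^S(\vec x)$ and $V^\bot(\vec x)$.

If $\bar t\ge-1$, let $s$ be $t$ rounded to $D^{-2}\mathbb Z^N$. Otherwise, let $s$ be the rounding of $t+(K^2/D)\vec1$. This shift does not change $\Phi$ or the $\theta_k$. Rounding changes $\Phi$ by $O(D^{-2})$, so $s\in\mathcal B$.

Given numbers $\nu_i\in[0,\nu]$ and offsets $o$, draw a codeword as follows. Independently, put team $k$ in $F$ with probability $1-\theta_k$, and agent $i$ in $E$ with probability $\nu_i$. If $|E|>2\nu M$, which is exponentially unlikely, replace $E$ by $\emptyset$. Then take a uniform codeword of the message $(s,o,F,E)$.

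Outside the teams with $\theta_k<1$, (C2) shows that the indicators of signalling have means $\nu_i+(1-\nu_i)\eta+o(1)$ and pairwise covariances $o(1)$. Hence, averaging over the draw and the play,

$$\mathbb E\|m'-\hat m\|_1=O(K^{-4}),\qquad\hat m:=\frac1M\sum_i\big[(1-\nu_i)\bar P+\nu_iP_{\rm sg}\big](\cdot|x_i).$$

Note that $\|\hat m-m\bar P\|_1\le2\nu$, and that $\hat m$ does not depend on $o$. Up to $O(K^{-4})$, neither does the joint law of an agent's order and next state. So $\mathbb Ec_j$ depends on $o$ only by $O(K^{-4})$.

Choose $o_k$ to be the expected total credit of team $k$ when $o=0$, rounded toward zero. These offsets are admissible. In particular, if $\theta_k=0$, only members of $E$ earn credit, so $|o_k|=O(K\nu)\le u_0-u_1$. With this choice, $\mathbb E\chi_k=O(K^{-3})$. By linearity, $\mathbb E\xi_k=O(K^{-3})$.

Let $b_i=(T_{\theta_k}\hat\varphi_k-T_{\rm sg}\hat\varphi_k)(x_i)$, which is at least $b$ by (9). Averaging (11) and using (8) gives

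$$\Big|\mathbb EV_i^S(\vec x)-W_i(s,\vec x)-(u_{\theta_k}+d_k-\nu_ib_i)\Big|\le\frac{b\nu}8+O(K^{-3}).$$

We have $u_{\theta_k}+d_k\in[b\nu/4,\,3b\nu/4]$. So for each sign vector $\varsigma\in\{\pm1\}^M$, we can choose $\nu_i\in[0,\nu]$ with $u_{\theta_k}+d_k-\nu_ib_i=\varsigma_ib\nu/4$ for all $i$.

Without the shift, $W_i(s,\vec x)=W_i(t,\vec x)+O(1/D)$. With the shift there is an extra $K^2$. In that case, play $\pi^\bot$ instead with probability $K^2/\Gamma$. This removes the extra $K^2$, up to an error $O(K^2/D)+o(1)$.

In both cases, the mean value of the lottery minus $W(t,\vec x)$ has strict sign pattern $\varsigma$. A finite set that meets every open orthant has $0$ in its convex hull, since no hyperplane strictly separates it from $0$. So some mixture of these $2^M$ lotteries has mean value exactly $W(t,\vec x)$.

**Step 8: The equilibrium.** At a state $\vec x$ that decodes to $S$, use the lottery of Step 7 for $t=s'(S,\vec x)$. At any other state, use the lottery for $t=0$ with probability $p$, and play $\pi^\bot$ otherwise. By Step 4 and (10), the mean value is $U(\vec x)$ in both cases. We have a stationary equilibrium.

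All its values are $O(H_0)$. With the original rewards, this means

$$(1-\gamma)V_i=u_1-b\nu/2+O(H_0/H),$$

which proves the first claim when $K$ and $H/H_0$ are large.

For the second claim, a profile obeying a codeword is within $5\eta\le\epsilon/2$ of $\sigma^g$ on average. It remains to bound the time spent playing $\pi^\bot$. Let $J(\vec x)=D\bar t$ on decodable states, with $t$ as above, and $J=-\Gamma/2$ elsewhere. In the codeword lotteries of Step 7, the team average of $d+\mathbb E\xi$ is $O(\nu)$. By (D1) and (D2), the expected increment of $J$ is therefore at least:

- $-O(\nu)$ at a decodable state without the shift, where $\pi^\bot$ is not played;
- $K^2/2-O(\nu)\ge1$ at a decodable state with the shift;
- $p\Gamma/2-o(1)\ge|u^*|/5$ at any other state.

So $\Pr(\pi^\bot\text{ is played}\mid\vec x)\le C_2\big(\mathbb EJ(\vec x')-J(\vec x)\big)+O(\nu)$, with $C_2=O(1)$. On every path, $\sum_n\gamma^n(J_{n+1}-J_n)\le\operatorname{osc}J=O(H_0)$. Hence the discounted frequency of $\pi^\bot$ is $O(\nu+H_0/H)$. This is at most $\epsilon/4$ when $K$ and $H/H_0$ are large. ∎

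### Proof of Theorem 4

We first show that for each $\varepsilon>0$ there is $c_1>0$ such that, under any profile, every function $X(m')\ge0$ satisfies

$$\big|\mathbb E[X\mid x_i'=y]-\mathbb EX\big|\le\varepsilon\,\mathbb EX+O(e^{-c_1M})\max X.\tag{12}$$

Each $x_j'$ with $j\ne i$ can be generated by drawing it uniformly with probability $|\mathcal X|\min P$, and from a residual law otherwise. Condition on the set of uniformly drawn agents, and on the states of the remaining agents other than $i$. Let $n$ be the vector of state counts of the uniformly drawn agents together with $i$. Its likelihood ratio under $x_i'=y$ and $x_i'=z$ is $n_y/n_z$. This is at most $1+\varepsilon$ outside an event of probability $O(e^{-c_1M})$. Averaging over $y$ or $z$ gives the two sides of (12).

Let $(V,\pi)$ be anonymous. For occupied $x$, put $\Delta(x,m)=\mathbb E_\zeta V(x,m,\zeta)-V^*(x,m)$. Let $A(m)$ and $w(m)$ be its maximum and its oscillation in $x$. Set

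$$\rho'=\tfrac{1+\rho}2,\qquad C=\tfrac4{1-\rho'},\qquad F^*=\max_m(A+Cw),\qquad X=F^*-A\ge Cw.$$

By Theorem 2, we may assume $\gamma\ge1-1/C$.

At $(\vec x,\zeta)$, let $\Omega$ be the oscillation of $\mathbb E[\Delta(y,m')\mid x_i'=y]$ over $(i,y)$. By (7), $d\le\frac\beta2(\ell d+\Omega)$, so $d\le\beta\Omega$. The numbers $q_i(a)$ therefore have oscillation at most $\rho'\Omega$ over $(i,a)$. They are also at most $\gamma\mathbb EA(m')+2\Omega$. Each $V_i-V_i^*$ lies between their extremes. Averaging over $\zeta$ and using $2+C\rho'=C-2$, we get

$$A+Cw\le\gamma F^*-\gamma\,\mathbb EX(m')+(C-2)\,\mathbb E\Omega.$$

Since $F^*-X-w\le\Delta\le F^*-X$, applying (12) to $X$ and $w$ gives

$$\mathbb E\Omega\le(1/C+3\varepsilon)\,\mathbb EX(m')+O(e^{-c_1M})\|\Delta\|_\infty.$$

Take $\varepsilon=1/(3C^2)$, so that $(C-2)(1/C+3\varepsilon)\le\gamma$. At a maximizer of $A+Cw$, we obtain

$$\max\Delta\le F^*\le O(He^{-c_1M})\|\Delta\|_\infty.$$

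The same argument applies to $-\Delta$. For $H\le e^{c_1M/2}$ and large $M$, it follows that $\Delta=0$. Then $\Omega=0$ and $d=0$, so $(V,\pi)=(V^*,\pi^*)$. ∎
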